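# Agnostic Precision and Recall Learning with One Query per Example: Optimal Rates for Input-Dependent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic learning of set-valued predictors under precision and recall losses. When each example reveals only one random member of its target set, additive guarantees are known to be impossible. We show that they become possible if the learner is also told whether one random member of its own prediction is correct.

For a class of $N$ hypotheses, our algorithm has regret $O(\sqrt{T\log N})$ against adversarial contexts and targets, and sample complexity $O(\log(N/\delta)/\varepsilon^2)$. These bounds do not depend on the number of items or on the sizes of the sets, and they are optimal even for a learner that sees entire target sets. The additive guarantee can be met for precision and recall simultaneously.

If each example carries only one of the two signals, the problem is strictly harder. With $M$ items and weight $\lambda\in[\frac14,\frac34]$ on precision, the minimax regret is $\Theta(\sqrt{KT\log N})$ whenever $N\ge K^3$, where $K\asymp\min\{\log M,\,1/|1-2\lambda|,\,(T/\log N)^{1/3}\}$. Finally, we estimate the $F_1$-scores of all $N$ hypotheses from $\widetilde O(\log(N/\delta)/\varepsilon^2)$ positive examples and membership queries.

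## 1 Introduction

In precision and recall learning, each context $x$ comes with a hidden target set $Y$ of items, and the learner maps $x$ to a set $S$. Its precision loss is the fraction of $S$ outside $Y$, and its recall loss is the fraction of $Y$ outside $S$. The goal is to compete with the best member of a class $\mathcal H$ of set-valued hypotheses, none of which need be accurate.

In document retrieval, for example, the context is a query and the target is the set of relevant documents. Nobody lists this set, but two weak signals are cheap. A user may point to one relevant document, and an annotator may judge one returned document. The collection can be enormous, so a useful guarantee should depend little, if at all, on the number of items.

Cohen, Mansour, Moran and Shao (2024) introduced a PAC model for this problem using only the first signal. They showed that $O(\log(|\mathcal H|/\delta)/\varepsilon)$ examples suffice in the realizable case. In the agnostic case they approximated the best average of the two losses within a factor of $5$, and proved that an additive guarantee is impossible. Cohen et al. (2026) added the second signal and proved online regret bounds for learning a *single* hidden set, without contexts.

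These works leave open the case that combines the two: *does precision feedback permit additive agnostic learning of input-dependent sets, at a cost logarithmic in $|\mathcal H|$ and independent of the number of items?* We show that it does, and we determine the optimal rates.

Standard bandit methods do not answer the question. Let $N=|\mathcal H|$ and let $M$ be the number of items. Treating hypotheses as arms gives regret about $\sqrt{NT}$, and treating items as arms in EXP4 (Auer et al., 2002) gives $\sqrt{MT\log N}$. The difficulty is that precision really can be hard to estimate. Suppose the hypotheses are distinct singletons and exactly one lies in a huge target. Then finding it takes $\Omega(N)$ rounds. A successful learner must compete with hypotheses whose losses it cannot estimate.

### 1.1 Summary of Contributions

We put weight $\lambda$ on precision and $1-\lambda$ on recall. Feedback is *paired* if both signals arrive in every round, and *unpaired* if a fair coin selects one of them.

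- With paired feedback we obtain regret $O(\sqrt{T\log(N/\delta)})$ for every $\lambda$ (Theorem 1). In the PAC setting, $O(\log(N/\delta)/\varepsilon^2)$ examples give additive error $\varepsilon$. This holds both for the weighted loss and for any prescribed pair of precision and recall losses attained in $\mathcal H$ (Corollary 1).

- With unpaired feedback we obtain regret $O(\sqrt{KT\log N})$, where $K$ is as in the abstract (Theorem 2). For equal weights, the resulting sample complexity is
$$O\Big(\min\Big\{\log M,\frac1\varepsilon\Big\}\cdot\frac{\log(N/\delta)}{\varepsilon^2}\Big).$$

- Both regret bounds are optimal up to constants for $\lambda\in[\frac14,\frac34]$, the second whenever $N\ge K^3$ (Theorem 3). For equal weights and large $M$ and $N$, separating the signals therefore changes the rate from $\sqrt T$ to $T^{2/3}$. Our predictors are randomized and improper, and improperness is necessary (Proposition 1).

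- For the $F_1$-score, proper learning is possible if several signals may be collected per context. We estimate the scores of all hypotheses with $O(\log^2(1/\varepsilon)\log(N/\delta)/\varepsilon^2)$ signals in total (Theorem 4).

Our algorithm trims from each hypothesis the items that would receive large importance weights, and moves the trimmed mass to a trivial prediction. The main observation is that trimming improves the loss by enough to pay for the variance of its estimate, apart from one term. By exchanging the roles of the two signals, we bound that term by the importance weight of the positive example, which is observable and small on average.

Controlling importance weights only at correct labels is a technique of Erez et al. (2024) and Erez and Koren (2025). In those works it bounds the variance because rewards are sparse. Here targets can have any size, and the exchange argument replaces sparsity.

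### 1.2 Additional Related Work

**Sparse contextual bandits.** For lists of a fixed size $m$, at most $s$ correct items and feedback on every listed item, Erez and Koren (2025) prove a sample complexity of $\widetilde O((\mathrm{poly}(M/m)+sm/\varepsilon^2)\log N)$. For single actions, Erez et al. (2026) obtain $\widetilde O((M/\varepsilon+s/\varepsilon^2)\log N)$. These models provide no positive examples, and both bounds are polynomial in $M$.

**Generation with validity queries.** Hanneke et al. (2018) learn a generative model from positive examples and a validity oracle. They show that proper learning can require exponentially many queries, and give an improper learner that discards poorly covered outputs. This is the closest precedent for our trimming step. Their objective is different, and their valid set is fixed.

**Tools.** We use implicit exploration (Kocák et al., 2014; Neu, 2015) and the Prod update (Cesa-Bianchi et al., 2007). Truncation defined by a fixed point appears in Allen-Zhu et al. (2018). Our rounding is the level-set decomposition behind the Lovász extension (Lovász, 1983) and slice sampling (Neal, 2003). The lower bound groups experts as in Ito (2024) and Chase et al. (2025). Its chain of tied sets resembles the pricing instances of Kleinberg and Leighton (2003).

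## 2 Problem Setup

Let $\mathcal X$ be a context space and $\mathcal Y$ a set of $M\ge2$ items. The class $\mathcal H$ consists of $N\ge2$ maps from $\mathcal X$ to subsets of $\mathcal Y$. Let $u_S$ be the uniform distribution on $S$, with $u_\emptyset=0$. For a nonempty target $Y$, define
$$\ell^P(S,Y)=u_S(\mathcal Y\setminus Y),\qquad \ell^R(S,Y)=u_Y(\mathcal Y\setminus S),\qquad \ell_\lambda=\lambda\ell^P+(1-\lambda)\ell^R .$$
The scalar loss of Cohen et al. (2024) is $\ell_{1/2}$. Round $t$ proceeds as follows.

1. The environment chooses $(x_t,Y_t)$ with $Y_t\ne\emptyset$ and reveals $x_t$.
2. The learner predicts $S_t\subseteq\mathcal Y$.
3. Items $v_t\sim u_{Y_t}$ and $y_t\sim u_{S_t}$ are drawn independently. The *recall signal* is $v_t$. The *precision signal* is $(y_t,\mathbf 1\{y_t\in Y_t\})$, and is void if $S_t=\emptyset$.

Paired feedback reveals both signals. Unpaired feedback reveals one, chosen by an independent fair coin. Throughout,
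$$\mu=\min\{\lambda,1-\lambda\},\qquad \Delta=|1-2\lambda|,\qquad L=\ln(2N/\delta).$$

**Regret minimization setting.** The environment may depend on the past, but not on the learner's randomness in the current round. The regret is
$$\mathcal R_T=\sum_{t=1}^T\ell_\lambda(S_t,Y_t)-\min_{h\in\mathcal H}\sum_{t=1}^T\ell_\lambda(h(x_t),Y_t).$$

**PAC setting.** The pairs $(x_t,Y_t)$ are i.i.d. from a distribution $\mathcal D$, under which $Y$ may be random given $x$. After $T$ rounds the learner outputs a randomized predictor $g$. We write $\ell^P_{\mathcal D}(g)$, $\ell^R_{\mathcal D}(g)$ and $\ell_{\lambda,\mathcal D}(g)$ for its expected losses. Its *excess loss* is $\ell_{\lambda,\mathcal D}(g)-\min_h\ell_{\lambda,\mathcal D}(h)$.

**The default set.** The default set is $\emptyset$ if $\lambda\ge\frac12$ and $\mathcal Y$ otherwise. We use only that its loss is at most $\mu$ on every target. At $\lambda=\frac12$ either choice works, so the results for equal weights do not rely on the convention $\ell^P(\emptyset,Y)=0$.

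---

**Algorithm 1: Trim-and-Slice**

*Parameters:* a step size $\eta$, a trimming rule and an estimator.

Let $p_1$ be uniform on $\mathcal H$. For $t=1,\dots,T$, receive $x_t$, write $u_h=u_{h(x_t)}$, and do the following.

1. **Trim.** For each $h$, the rule gives $\beta_h:\mathcal Y\to[0,1]$, vanishing outside $h(x_t)$. Put
$$a_h=(1-\beta_h)u_h,\qquad q=\sum_hp_t(h)a_h .$$
2. **Slice.** With probability $\sum_yq(y)$, set $I=1$, draw $\xi>0$ with density proportional to $|\{y:q(y)>\xi\}|$, and predict $S_t=\{y:q(y)>\xi\}$. Otherwise set $I=0$ and predict the default set.
3. **Update.** Compute estimates $z_t(h)$ from the feedback and set $p_{t+1}(h)\propto p_t(h)(1-\eta z_t(h))$.

---

## 3 Main Result: Additive Agnostic Guarantees

We begin with paired feedback. The trimming rule and estimator are specified below.

**Theorem 1.** *Let $T\ge L$. Run Algorithm 1 with paired feedback, rule (1), estimator (3), $\gamma=\sqrt{L/T}$ and $\eta=\gamma/4$. With probability at least $1-\delta$,*
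$$\mathcal R_T\le17\sqrt{TL}.$$
*The same bound holds if round $t$ uses a weight $\lambda_t$ chosen from past observations.*

Varying the weight lets us control the two losses separately.

**Corollary 1.** *With paired feedback, $O(\log(N/\delta)/\varepsilon^2)$ examples suffice for each of the following tasks, with probability at least $1-\delta$.*

*(a) Given $\lambda$, output a predictor with excess loss at most $\varepsilon$.*

*(b) Given $\alpha^P,\alpha^R\in[0,1]$ such that some $h\in\mathcal H$ has $\ell^P_{\mathcal D}(h)\le\alpha^P$ and $\ell^R_{\mathcal D}(h)\le\alpha^R$, output $g$ with $\ell^P_{\mathcal D}(g)\le\alpha^P+\varepsilon$ and $\ell^R_{\mathcal D}(g)\le\alpha^R+\varepsilon$.*

For unpaired feedback, define
$$K(L)=\min\big\{1+\ln M,\ 1/\Delta,\ (T/L)^{1/3}\big\}.$$

**Theorem 2.** *Let $T\ge L$. With unpaired feedback, an instance of Algorithm 1 satisfies $\mathcal R_T\le22\sqrt{K(L)\,TL}$ with probability at least $1-\delta$.*

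Corollary 1 is proved in Appendix A.1 and Theorem 2 in Appendix A.2.

We now define the *soft rule*, which has a parameter $\gamma\in(0,1]$. Fix a round and drop the index $t$. For each item $y$, let $s(y)$ be the smallest $s\ge0$ such that
$$\sum_{h:\,y\in h(x)}p(h)\frac{u_h(y)}{s+\gamma u_h(y)}\le1 .$$
The left side is continuous, nonincreasing and tends to zero. Hence $s(y)$ exists, and equality holds whenever $s(y)>0$. With the convention $0/0=0$, set
$$w_h(y)=\frac{u_h(y)}{s(y)+\gamma u_h(y)},\qquad \beta_h=\gamma w_h. \tag{1}$$
Then $a_h=s\,w_h$, and averaging over $h$ gives $q=s$. Consequently, at every item,
$$a_h=q\,w_h,\qquad w_h\le\frac1\gamma,\qquad \sum_hp(h)w_h\le1,\qquad q\,w_h^2\le\frac{u_h\beta_h}\gamma. \tag{2}$$

The estimator is
$$z(h)=I\,w_h(y_t)\,\phi_h(y_t,v_t)-\beta_h(v_t), \tag{3}$$
where
$$\phi_h(y,v)=\lambda\mathbf 1\{y\notin Y\}+(1-\lambda)\mathbf 1\{v\notin h(x)\}-\mu .$$
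The first term of (3) estimates the loss of the trimmed hypothesis, measured relative to $\mu$. The second rewards a hypothesis when the positive example falls in its trimmed part.

### 3.1 Analysis

Write $\mathbb E_v$ for expectation over $v\sim u_Y$, and let $A_h=\sum_ya_h(y)\le1$.

**Trimming pays for variance.** Let $\chi_h(y,v)=\mathbf 1\{y\in Y,\ v\in h(x)\}$ and $\psi_h=\phi_h+\chi_h$. If $\chi_h=1$, then $\phi_h=-\mu$ and $\psi_h=1-\mu\ge\mu$. Otherwise $0\le\phi_h=\psi_h\le1$. Therefore
$$\phi_h\ge-\mu\chi_h,\qquad \phi_h^2\le\psi_h. \tag{4}$$
Define
$$c_h=\sum_ya_h(y)\,\mathbb E_v\phi_h(y,v),\qquad G_h=\sum_yu_h(y)\beta_h(y)\,\mathbb E_v\psi_h(y,v),\qquad B_h=\mathbb E_v\beta_h(v).$$
Here $c_h$ is the surrogate loss after trimming and $B_h$ is the recall that was trimmed away. The quantity $G_h$ will bound the variance.

**Lemma 1.** *For every trimming rule and every $h$,*
$$c_h\le\ell_\lambda(h(x),Y)-\mu+\min\{B_h-G_h,\ \mu B_h\}.$$

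*Proof.* If $h(x)=\emptyset$, then $c_h=G_h=B_h=0$ and the loss is $1-\lambda\ge\mu$. Otherwise,
$$c_h=\ell_\lambda(h(x),Y)-\mu-\sum_yu_h(y)\beta_h(y)\,\mathbb E_v\phi_h(y,v).$$
Since $\beta_h$ vanishes outside $h(x)$, we can exchange the two normalizations:
$$\sum_yu_h(y)\beta_h(y)\,\mathbb E_v\chi_h(y,v)=\frac{\sum_{y\in Y}\beta_h(y)}{|h(x)|}\cdot\frac{|h(x)\cap Y|}{|Y|}=\frac{|h(x)\cap Y|}{|h(x)|}\,B_h\le B_h .$$
The first bound now follows from $\phi_h=\psi_h-\chi_h$, and the second from $\phi_h\ge-\mu\chi_h$. ∎

**From item weights to sets.** Slicing produces a set whose sampled item has law $q$, and whose loss is comparable to the average surrogate loss.

**Lemma 2.** *For every trimming rule, $\Pr[I=1,\ y_t=y]=q(y)$ and*
$$\mathbb E\,\ell_\lambda(S,Y)-\mu\le\sum_hp(h)c_h+(1-\lambda)\,\mathbb E_v\,d(v),$$
*where*
$$d(v)=\sum_hp(h)A_h\mathbf 1\{v\in h(x)\}-\sum_y\min\{q(y),q(v)\}.$$
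*Moreover, $d(v)\le\sum_hp(h)\beta_h(v)$.*

**Aggregating the hypotheses.** The update charges only the second moment of the comparator's estimate, which is the term that Lemma 1 cancels. Let $\mathbb E_t$ condition on the past and on $(x_t,Y_t,\lambda_t)$. Write $\ell_t(S)=\ell_{\lambda_t}(S,Y_t)$, $\mu_t=\min\{\lambda_t,1-\lambda_t\}$ and $\bar z_t=\sum_hp_t(h)z_t(h)$.

**Lemma 3.** *Suppose that, for all $t$ and $h$, we have $\eta|z_t(h)|\le\frac12$, $|\bar z_t|\le3$, and*

*(i) $\mathbb E_t[z_t(h)+2\eta z_t(h)^2]\le\ell_t(h(x_t))-\mu_t+b$;*

*(ii) $\mathbb E_t\,\ell_t(S_t)-\mu_t\le\mathbb E_t\,\bar z_t+b$.*

*Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathcal R_T\le 2L/\eta+2bT+5\sqrt{TL}.$$

Lemmas 2 and 3 are proved in Appendix A.

*Proof of Theorem 1.* By (2), we have $|z(h)|\le2/\gamma$ and $|\bar z|\le2$. Lemma 2 and the independence of the signals give $\mathbb E_tz(h)=c_h-B_h$. By (2) and (4),
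$$\mathbb E_tz(h)^2\le2\sum_yq(y)w_h(y)^2\,\mathbb E_v\phi_h(y,v)^2+2\le\frac{2G_h}\gamma+2 .$$
Since $\eta=\gamma/4$, Lemma 1 yields
$$\mathbb E_t[z(h)+2\eta z(h)^2]\le c_h-B_h+G_h+\gamma\le\ell_\lambda(h(x),Y)-\mu+\gamma .$$
Next, $\sum_hp(h)\beta_h(v)\le\gamma$ for every $v$, so Lemma 2 gives
$$\mathbb E_t\,\ell_\lambda(S,Y)-\mu\le\sum_hp(h)c_h+\gamma\le\mathbb E_t\,\bar z+2\gamma. \tag{5}$$
Thus Lemma 3 applies with $b=2\gamma$, and
$$\mathcal R_T\le8L/\gamma+4\gamma T+5\sqrt{TL}=17\sqrt{TL}.$$
No step requires $\lambda$ to be the same in different rounds. ∎

Lemma 3 holds for every $\delta$ with the parameters fixed. Tuning for $\delta=\frac12$ and integrating the tail therefore gives Theorems 1 and 2 in expectation, up to constants, with $\ln N$ in place of $L$.

### 3.2 Lower Bound

Both rates are optimal, even for i.i.d. data and arbitrary randomized, improper learners.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds. Let $\lambda\in[\frac14,\frac34]$, $M,N\ge2$, $T\ge\ln N$ and $K=K(\ln N)$. In each case below, there is a class of at most $N$ hypotheses on which every learner, under some distribution, has expected excess loss after $T$ rounds of at least:*

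*(a) $c\sqrt{\ln N/T}$, even if each $Y_t$ is revealed in full;*

*(b) $c\sqrt{K\ln N/T}$ with unpaired feedback, provided $N\ge K^3$.*

*The minimax expected regret is at least $T$ times these quantities.*

*Proof of Theorem 3 (sketch).* For (b), we construct a target distribution under which $\Theta(K)$ nested sets of doubling sizes are all optimal. We then perturb the precision at one scale while leaving the law of the recall signal exactly unchanged. The sign of the perturbation follows the advice of one hidden hypothesis. Detecting a perturbation of size $\zeta$ requires about $\log N/\zeta^2$ precision signals at the correct scale, and the learner must divide its signals among the scales. Appendix A.3 contains the full proof. ∎

Proper learners cannot obtain any bound of this kind.

**Proposition 1.** *For every $N$, there is a class of $N$ hypotheses such that any learner that always predicts $h(x_t)$ for some $h\in\mathcal H$ has the following limitation. For every $T\le N/4$, on some instance, its regret is at least $\lambda T$ with probability at least $\frac12$, even with paired feedback.*

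*Proof.* Use one context and let $h_i=\{i\}$ for $i\in[N]$. The target is $\{i^\star\}\cup Z$, where $i^\star$ is uniform in $[N]$ and $Z$ is a fixed set of $4N$ further items. Couple the interaction with one in which all recall signals are uniform on $Z$ and all precision bits are zero. The latter is independent of $i^\star$. The two agree until $i^\star$ is predicted or sampled, which happens with probability at most $T/N+T/(4N)\le\frac12$. If it does not happen, the learner loses $1$ in every round, while $h_{i^\star}$ loses at most $1-\lambda$. ∎

## 4 Conclusion and Open Problems

One precision signal per example removes the multiplicative loss in agnostic precision and recall learning, and recovers the full-information rate. When the two signals come from different examples, the squared regret grows by the factor $K$. Several questions remain.

**Infinite classes.** Our bounds are stated in terms of $\log|\mathcal H|$. We do not know which combinatorial dimension characterizes learnability in the contextual model.

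**Oracle efficiency.** Algorithm 1 maintains a weight for every hypothesis and processes every item they propose. It is open whether the same rates can be attained using only an optimization oracle for $\mathcal H$.

**Nonlinear scores.** Our $F_1$ estimator in Appendix B collects up to $O(1/\varepsilon^2)$ signals at a few contexts, and its total cost has a factor $\log^2(1/\varepsilon)$. We do not know how far either can be reduced.

## Appendix A: Proofs for Section 3

*Proof of Lemma 2.* Let $S_\xi=\{y:q(y)>\xi\}$ and $|q|=\sum_yq(y)=\int_0^\infty|S_\xi|\,d\xi$. Jointly with the event $I=1$, the level $\xi$ has density $|S_\xi|$. Hence
$$\Pr[I=1,\ y_t=y]=\int_0^{q(y)}|S_\xi|\cdot\frac1{|S_\xi|}\,d\xi=q(y),$$
$$\Pr[I=1,\ v\in S]=\int_0^{q(v)}|S_\xi|\,d\xi=\sum_y\min\{q(y),q(v)\}=:\Psi(v).$$
The default set has loss at most $\mu$, so
$$\mathbb E\,\ell_\lambda(S,Y)-\mu\le\lambda\,q(\mathcal Y\setminus Y)+(1-\lambda)\big(|q|-\mathbb E_v\Psi(v)\big)-\mu|q|.$$
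Replacing $\Psi(v)$ by $\sum_hp(h)A_h\mathbf 1\{v\in h(x)\}$ turns the right side into $\sum_hp(h)c_h$. This proves the loss bound.

For the last claim, let $v\in h(x)$. Every $y$ has $a_h(y)\le1/|h(x)|$, and thus
$$\min\{a_h(y),a_h(v)\}\ge(1-\beta_h(v))\,a_h(y).$$
By concavity of the minimum,
$$\Psi(v)\ge\sum_{h:\,v\in h(x)}p(h)(1-\beta_h(v))A_h .$$
Since $A_h\le1$, the bound on $d(v)$ follows. ∎

*Proof of Lemma 3.* For every $h$,
$$1\ge p_{T+1}(h)=\frac1N\prod_t\frac{1-\eta z_t(h)}{1-\eta\bar z_t}.$$
Taking logarithms and using $\ln(1-s)\le-s$ gives
$$\eta\sum_t\bar z_t\le\ln N+\sum_t\ln\frac1{1-\eta z_t(h)}. \tag{6}$$
For $|s|\le\frac12$ we have $1/(1-s)\le1+s+2s^2$. Condition (i) therefore implies that
$$\prod_t\frac{\exp\big(-\eta(\ell_t(h(x_t))-\mu_t+b)\big)}{1-\eta z_t(h)}$$
has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ this product is at most $e^L$ for all $h$. Together with (6), this gives
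$$\sum_t\bar z_t\le\frac{2L}\eta+\sum_t\big(\ell_t(h(x_t))-\mu_t\big)+bT .$$

By (ii), the variable $\ell_t(S_t)-\mu_t-\bar z_t$ has conditional mean at most $b$. It also lies in a predictable interval of length $7$. By the Azuma–Hoeffding inequality, its sum is at most $bT+5\sqrt{TL}$ with probability at least $1-\delta/2$. Adding the two bounds proves the lemma. ∎

### A.1 From Regret to PAC Guarantees

*Proof of Corollary 1.* Let $g_t$ be the randomized predictor defined by $p_t$ and $\lambda_t$, and output the uniform mixture $g$ of $g_1,\dots,g_T$. Write $\lesssim$ for an inequality up to an additive $O(\sqrt{TL})$.

For (a), let $h$ minimize $\ell_{\lambda,\mathcal D}$. Azuma–Hoeffding and Theorem 1 give, with probability $1-O(\delta)$,
$$T\ell_{\lambda,\mathcal D}(g)\lesssim\sum_t\ell_t(S_t)\lesssim\sum_t\ell_t(h(x_t))\lesssim T\ell_{\lambda,\mathcal D}(h).$$
The same conversion applies to Theorem 2.

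For (b), we use an approachability argument (Blackwell, 1956). The following linear function is observable in round $t$:
$$f_t(\lambda)=\lambda\big(\mathbf 1\{S_t\ne\emptyset,\ y_t\notin Y_t\}-\alpha^P\big)+(1-\lambda)\big(\mathbf 1\{v_t\notin S_t\}-\alpha^R\big).$$
Its slope lies in $[-2,2]$. Choose $\lambda_t\in[0,1]$ by projected gradient ascent with step size $1/(2\sqrt T)$. This guarantees $\sum_tf_t(\lambda)\le\sum_tf_t(\lambda_t)+2\sqrt T$ for all $\lambda\in[0,1]$ (Zinkevich, 2003).

Let $h$ be the promised hypothesis and $\alpha_t=\lambda_t\alpha^P+(1-\lambda_t)\alpha^R$. With probability $1-O(\delta)$,
$$T\big(\ell^P_{\mathcal D}(g)-\alpha^P\big)\lesssim\sum_tf_t(1)\lesssim\sum_tf_t(\lambda_t)\lesssim\sum_t\big(\ell_t(S_t)-\alpha_t\big)\lesssim\sum_t\big(\ell_t(h(x_t))-\alpha_t\big)\lesssim0 .$$
The first, third and fifth steps use Azuma–Hoeffding, and the fourth uses Theorem 1. Starting from $f_t(0)$ gives the same bound for recall.

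In both parts, rescale $\delta$ and take $T=O(L/\varepsilon^2)$. ∎

### A.2 Unpaired Feedback

*Proof of Theorem 2.* We treat the three terms of $K(L)$ in turn. In each case the chosen $\gamma$ is at most $1$, because $T\ge L$ and the relevant term attains the minimum.

**Case 1: $K(L)=1/\Delta$.** Use the soft rule with $\gamma=\sqrt{L/(\Delta T)}$ and $\eta=\gamma\Delta/6$. Put
$$\kappa=\mathbf 1\{\lambda<\tfrac12\},\qquad \iota(y)=\mathbf 1\{y\notin Y\}-\kappa .$$
The estimator is
$$z(h)=\begin{cases}2I\lambda\,w_h(y_t)\,\iota(y_t)&\text{on a precision signal,}\\[2pt] 2A_h\big(\lambda\kappa-\mu+(1-\lambda)\mathbf 1\{v_t\notin h(x)\}\big)-2\beta_h(v_t)&\text{on a recall signal.}\end{cases}$$
The second expression has absolute value at most $3$. Thus $\eta|z(h)|\le\frac12$ and $|\bar z|\le3$. As before, $\mathbb E_tz(h)=c_h-B_h$, so (5) holds.

We claim that $\psi_h(y,v)\ge\Delta\,\iota(y)^2$. Since $\psi_h\ge0$, it suffices to consider $\iota(y)\neq0$.

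- If $\lambda\ge\frac12$, then $y\notin Y$ and $\psi_h\ge\lambda-\mu=\Delta$.
- If $\lambda<\frac12$, then $y\in Y$ and $\psi_h\in\{1-\lambda,\ 1-2\lambda\}$.

By the claim and (2),
$$\mathbb E_tz(h)^2\le2\sum_yq(y)w_h(y)^2\iota(y)^2+\frac92\le\frac{2G_h}{\gamma\Delta}+\frac92 .$$
Hence $2\eta\,\mathbb E_tz(h)^2\le G_h+2\gamma$, and Lemma 1 gives condition (i) with $b=2\gamma$. Lemma 3 yields
$$\mathcal R_T\le\frac{12L}{\gamma\Delta}+4\gamma T+5\sqrt{TL}\le21\sqrt{TL/\Delta}.$$

**Case 2: $K(L)=(T/L)^{1/3}$.** Let $\Delta'=(L/T)^{1/3}\in[\Delta,1]$. Choose $\lambda'$ with $|1-2\lambda'|=\Delta'$ and $|\lambda-\lambda'|\le\Delta'/2$, and run Case 1 with weight $\lambda'$. Each loss changes by at most $\Delta'/2$, so
$$\mathcal R_T\le21\sqrt{TL/\Delta'}+\Delta'T=22\,T^{2/3}L^{1/3}.$$

**Case 3: $K(L)=1+\ln M$.** We use a different trimming rule. For $j=1,\dots,M$, let $y^{(j)}$ maximize $\sum_hp(h)\min\{u_h(y),2/j\}$ among the items not yet chosen. Define $\beta_h$ through
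$$a_h(y^{(j)})=\min\{u_h(y^{(j)}),\,2/j\}.$$
Since the cap decreases with $j$, the greedy choice ensures $q(y^{(1)})\ge q(y^{(2)})\ge\cdots$.

We first show that slicing more than restores the trimmed recall. For $v=y^{(j)}$,
$$\sum_y\min\{q(y),q(v)\}=\sum_hp(h)\Big[j\,a_h(v)+\sum_{i>j}a_h(y^{(i)})\Big].$$
Every bracket is nonnegative. For $h$ with $v\in h(x)$ there are two possibilities.

- If $\beta_h(v)=0$, then $a_h(v)$ is a largest entry of $a_h$, so the bracket is at least $A_h$.
- If $\beta_h(v)>0$, then $j\,a_h(v)=2\ge A_h+\beta_h(v)$.

Therefore $d(v)\le-\sum_hp(h)\beta_h(v)$. Since $1-\lambda\ge\mu$, Lemma 2 gives
$$\mathbb E_t\,\ell_\lambda(S,Y)-\mu\le\sum_hp(h)(c_h-\mu B_h). \tag{7}$$

Take $\gamma=\sqrt{L/(T(1+\ln M))}$ and $\eta=\gamma/4$, and let $\tilde w_h=a_h/(q+\gamma a_h)$. The estimator is
$$z(h)=\begin{cases}2I\lambda\,\tilde w_h(y_t)\,\mathbf 1\{y_t\notin Y\}&\text{on a precision signal,}\\[2pt] 2A_h\big((1-\lambda)\mathbf 1\{v_t\notin h(x)\}-\mu\big)-2\mu\beta_h(v_t)&\text{on a recall signal.}\end{cases}$$
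The second expression lies in $[-2,2]$. Also $\tilde w_h\le1/\gamma$ and $\sum_hp(h)\tilde w_h\le1$. Thus $\eta|z(h)|\le\frac12$ and $|\bar z|\le2$.

Let $D_h=\sum_{y\notin Y}a_h(y)\tilde w_h(y)$. From $q\tilde w_h=a_h-\gamma a_h\tilde w_h\le a_h$ we obtain
$$\mathbb E_tz(h)=c_h-\mu B_h-\gamma\lambda D_h,\qquad \mathbb E_tz(h)^2\le2\lambda D_h+2 .$$
By the second bound in Lemma 1, condition (i) holds for any $b\ge\gamma$. Moreover,
$$\sum_hp(h)D_h\le\sum_{j=1}^M\frac2j\sum_hp(h)\tilde w_h(y^{(j)})\le2(1+\ln M).$$
By (7), condition (ii) holds with $b=2\gamma(1+\ln M)$. Lemma 3 now gives $\mathcal R_T\le17\sqrt{(1+\ln M)TL}$. ∎

### A.3 Proof of the Lower Bound

The regret statements follow from the excess-loss statements. Indeed, on i.i.d. data the expected regret is at least $T$ times the expected excess loss of the learner's averaged predictor.

*Proof of Theorem 3(a).* Use $d=\lfloor\log_2N\rfloor$ equally likely contexts, and let $\mathcal H$ consist of all maps to $\{\{1\},\{1,2\}\}$. Given unknown signs $\sigma_x$, the target at $x$ is $\{1,2\}$ with probability $\lambda+\sigma_x\zeta$, and $\{1\}$ otherwise.

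Replacing $S$ by $(S\cap\{1,2\})\cup\{1\}$ never increases the loss. The two remaining predictions have expected losses that differ by $\zeta/2$, and $\sigma_x$ determines the better one.

Take $\zeta=c_0\sqrt{d/T}$ for a small constant $c_0$, so that all target probabilities lie in $[\frac18,\frac78]$. Flipping one sign changes the law of the data by $O(\zeta^2T/d)=O(c_0^2)$ in KL divergence. By Pinsker's inequality, under uniformly random signs the learner chooses the worse prediction at each context with probability at least $\frac14$. Its expected excess loss is therefore at least $\zeta/8$ for some choice of signs. ∎

*Proof of Theorem 3(b).* If $K<384$, apply part (a). Otherwise put
$$k=\lfloor K/6\rfloor\ge64,\qquad J=6k,\qquad n=\lfloor N/k\rfloor,\qquad \zeta=\frac1{192}\sqrt{\frac{k\ln n}T}.$$
The assumptions imply
$$2^J\le M,\qquad \Delta\le\frac1J,\qquad n\ge\max\{k^2,\sqrt N\},\qquad 8\zeta\le\frac1{24k}.$$
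Identify $\mathcal Y$ with $[M]$, and let $C_j=[2^j]$ and $E_j=C_j\setminus C_{j-1}$.

For a distribution of targets, call $1-\mathbb E\,\ell_\lambda(S,Y)$ the *score* of $S$. The empty set has score $\lambda$. A nonempty set has score
$$\lambda\sum_yu_S(y)m(y)+(1-\lambda)\sum_{y\in S}\nu(y), \tag{8}$$
where $m(y)=\Pr[y\in Y]$ and $\nu=\mathbb E\,u_Y$ is the law of the recall signal.

**Step 1: a chain of optimal sets.** Let $\tau=(1+\lambda)/(2-\lambda)$. Take $Y=C_j$ with probability $\pi_j$, where, up to a common normalization,
$$\pi_0\propto\frac{2\tau}{2\tau-1},\qquad \pi_j\propto\tau^j\quad(0<j<J),\qquad \pi_J\propto\frac{2\tau^J}{2-\tau}.$$
By convexity in $\Delta\in[0,1]$, we have $|\ln\tau|=\ln\frac{3+\Delta}{3-\Delta}\le\Delta\ln2$. Thus $\tau^0,\dots,\tau^J$ are within a factor of $2$ of each other. The factors $\frac{2\tau}{2\tau-1}$ and $\frac2{2-\tau}$ lie in $[1,3]$. It follows that
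$$\pi_j\ge\frac1{2(J+5)}\ge\frac1{24k}\ge8\zeta\qquad\text{for all }j. \tag{9}$$

Both $m$ and $\nu$ are nonincreasing. Hence $[s]$ is a best set of size $s\ge1$, and its score is
$$\Phi(s)=\sum_j\pi_j\Big(\lambda\min\{1,2^j/s\}+(1-\lambda)\min\{1,s/2^j\}\Big).$$
This function is convex on each interval $[2^i,2^{i+1}]$ and decreasing beyond $2^J$. For $0\le i<J$, summing the geometric series gives
$$2\big(\Phi(2^{i+1})-\Phi(2^i)\big)=(1-\lambda)\sum_{j>i}\pi_j2^{i+1-j}-\lambda\sum_{j\le i}\pi_j2^{j-i}\ \propto\ 2\tau^{i+1}\Big(\frac{1-\lambda}{2-\tau}-\frac\lambda{2\tau-1}\Big).$$
This is zero by the choice of $\tau$. So $C_0,\dots,C_J$ all maximize the score among nonempty sets, with common value $\Phi(1)\ge\lambda+(1-\lambda)\pi_0$.

**Step 2: perturbations that preserve the recall signal.** Let $\sigma:C_J\to[-1,1]$ have sum zero, and extend it by zero to $\mathcal Y$. There is a random $R\subseteq C_J$ with
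$$|R|=2^J/4,\qquad \Pr[y\in R]=\frac{1-\sigma(y)}4\quad(y\in C_J),$$
because the vertices of $\{f\in[0,1]^{C_J}:\sum_yf(y)=2^J/4\}$ are indicator vectors.

Define a target law $\mathcal P_\sigma$ by removing probability $8\zeta$ from the outcome $C_J$, as (9) permits, and using it as follows. Draw $R$, then take $Y=R$ with probability $\frac14$ and $Y=C_J\setminus R$ otherwise.

In this branch the recall signal is uniform on $C_J$, so $\nu$ is unchanged. An item $y\in C_J$ belongs to the target with probability $\frac58+\frac{\sigma(y)}8$ in this branch. Its overall inclusion probability is therefore
$$m_\sigma(y)=m(y)-3\zeta+\zeta\sigma(y).$$

Under $\mathcal P_0$, each $C_j$ has score $V=\Phi(1)-3\lambda\zeta$, and no nonempty subset of $C_J$ does better. By (9) and $\Delta\le1/J$ we have $V\ge\lambda$, so the empty set does no better either. Items outside $C_J$ never help. Thus $V$ is the maximum score under $\mathcal P_0$. By (8), passing from $\mathcal P_0$ to $\mathcal P_\sigma$ changes the score of any set $S$ by exactly
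$$\lambda\zeta\sum_yu_S(y)\sigma(y). \tag{10}$$

**Step 3: the hypothesis class.** Let $\mathcal I=\{2k,2k+2,\dots,4k-2\}$. For $i\in\mathcal I$, put
$$\sigma_i=\mathbf 1_{E_i}-\tfrac12\mathbf 1_{E_{i+1}},\qquad U_i=E_i\cup E_{i+1}.$$
Each $\sigma_i$ has sum zero, and the $k$ sets $U_i$ are disjoint. By (9), every $y\in U_i$ has $m_0(y)\in[\frac1{12},\frac{11}{12}]$.

Contexts are uniform in $\{\pm1\}^{\mathcal I\times[n]}$. The hypothesis $h_{ij}$ predicts $C_i$ if $x_{ij}=1$ and $C_{i-1}$ otherwise. Under $\mathcal D_{ij}$, the target given $x$ has law $\mathcal P_{x_{ij}\sigma_i}$. Under the reference distribution $\mathcal D_0$, it has law $\mathcal P_0$.

For the learner's output $g$, let $\theta_i=\mathbb E\,u_{g(x)}(U_i)$, where the expectation is over a fresh context and the randomness of $g$. Then $\sum_i\theta_i\le1$. By (10), under $\mathcal D_{ij}$ the hypothesis $h_{ij}$ has score $V+\lambda\zeta/4$, while $g$ has score at most $V+\lambda\zeta\theta_i$. The excess loss is therefore at least
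$$\lambda\zeta\big(\tfrac14-\theta_i\big). \tag{11}$$

**Step 4: some scale goes undetected.** Let $T_i$ count the revealed precision signals whose item lies in $U_i$. Fix $i$ with $\mathbb E_0[T_i/T+\theta_i]\le2/k$, and let $s=\lceil64T/k\rceil\le65T/k$. Then
$$\Pr\nolimits_0[T_i>s]\le\tfrac1{32},\qquad \mathbb E_0\theta_i\le\tfrac1{32}. \tag{12}$$
In each of the first $s$ rounds counted by $T_i$, define
$$e_t=\zeta\,\sigma_i(y_t)\,\frac{\mathbf 1\{y_t\in Y_t\}-m_0(y_t)}{m_0(y_t)(1-m_0(y_t))}.$$
Set $e_t=0$ in all other rounds. Under $\mathcal D_0$, given everything observed before the membership bit, $e_t$ has mean zero and second moment at most $14\zeta^2$. Let
$$Z_j(t)=\prod_{t'\le t}\big(1+(x_{t'})_{ij}\,e_{t'}\big),\qquad Z(t)=\frac1n\sum_jZ_j(t).$$
Contexts and recall signals have the same laws under all our distributions. So on the event $\{T_i\le s\}$, the likelihood ratio of the transcript under $\mathcal D_{ij}$ to that under $\mathcal D_0$ is $Z_j(T)$.

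Dividing $Z_j(t)^2$ by $1+14\zeta^2$ in each of the at most $s$ counted rounds gives a supermartingale. Hence
$$\mathbb E_0Z_j(t)^2\le\exp(14\zeta^2s)\le n^{1/40}.$$
The process $Z$ is a martingale with increments $e_t\cdot\frac1n\sum_j(x_t)_{ij}Z_j(t-1)$. We first bound the conditional second moment of $e_t$, and then average over the independent signs in $x_t$. This gives
$$\mathbb E_0(Z(T)-1)^2\le\frac{14\zeta^2T\,n^{1/40}}n\le\frac{k\ln n}{2600\,n^{39/40}}\le\frac1{256},$$
where the last step uses $k\le\sqrt n$. In particular, $\mathbb E_0|Z(T)-1|\le\frac1{16}$. Together with (12),
$$\frac1n\sum_j\mathbb E_{ij}[1-\theta_i]\ge\mathbb E_0\big[Z(T)(1-\theta_i)\mathbf 1\{T_i\le s\}\big]\ge1-\frac1{32}-\frac1{32}-\frac1{16}=\frac78 .$$
So $\mathbb E_{ij}\theta_i\le\frac18$ for some $j$. By (11), the expected excess loss under $\mathcal D_{ij}$ is at least $\lambda\zeta/8=\Omega(\sqrt{K\ln N/T})$. ∎

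## Appendix B: Proper Learning of the $F_1$-Score

The $F_1$-score of a hypothesis is
$$F(h)=\mathbb E_{(x,Y)\sim\mathcal D}\,\frac{2|h(x)\cap Y|}{|h(x)|+|Y|}.$$
In this section, after seeing the context of a fresh pair $(x,Y)$, the learner may draw several independent items from $u_Y$ and make several membership queries to $Y$. Each context, positive example and query costs one unit.

**Theorem 4.** *Let $\varepsilon\in(0,\frac12)$. At a total cost of $O(\log^2(1/\varepsilon)\log(N/\delta)/\varepsilon^2)$, one can estimate $F(h)$ to within $\varepsilon$ for all $h\in\mathcal H$, with probability at least $1-\delta$. In particular, the hypothesis with the largest estimate is $2\varepsilon$-optimal.*

For singleton sets the $F_1$-score is classification accuracy, so this cost is optimal up to the factor $\log^2(1/\varepsilon)$. The proof uses the two-phase scheme of Erez et al. (2024) and Erez and Koren (2025), which first learns an exploration distribution and then estimates by importance sampling. We handle the nonlinearity of the score with multilevel Monte Carlo (Giles, 2008).

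*Proof.* Let $J=\lceil\log_2(1200/\varepsilon^2)\rceil$ and $\gamma=2^{-J}$. For a distribution $p$ on $\mathcal H$, define
$$Q_p(y\mid x)=\sum_hp(h)u_{h(x)}(y),\qquad \omega_{h,p}(x,y)=\frac{u_{h(x)}(y)}{Q_p(y\mid x)+\gamma u_{h(x)}(y)}\in[0,1/\gamma].$$
Let $W(h,p)=\mathbb E\,\omega_{h,p}(x,v)$, where $(x,Y)\sim\mathcal D$ and $v\sim u_Y$.

**The exploration distribution.** Start with $p_1$ uniform. For $n=\lceil2L/\gamma\rceil$ fresh positive examples $(x_t,v_t)$, update
$$p_{t+1}(h)\propto p_t(h)\big(1+\gamma\,\omega_{h,p_t}(x_t,v_t)\big).$$
Every normalizer is at most $1+\gamma$. Therefore, for all $h$,
$$\sum_t\ln\big(1+\gamma\,\omega_{h,p_t}(x_t,v_t)\big)\le\ln N+\gamma n .$$
Since $1/(1+s)\le1-s/2$ on $[0,1]$, the product
$$\prod_t\frac{\exp(\gamma W(h,p_t)/2)}{1+\gamma\,\omega_{h,p_t}(x_t,v_t)}$$
has expectation at most $1$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$,
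$$\frac\gamma2\sum_tW(h,p_t)\le2L+\gamma n\le2\gamma n\qquad\text{for all }h.$$
As $W$ is convex in $p$, the average $\bar p=\frac1n\sum_tp_t$ satisfies $W(h,\bar p)\le4$ for all $h$. Condition on this event.

**Estimation at one context.** Fix $(x,Y)$ and a batch size $m\le2^J$. Draw positives $v_1,\dots,v_m$, and query independent items $y_1,\dots,y_m$ drawn from $Q=Q_{\bar p}(\cdot\mid x)$. Any missing mass of $Q$ is a void query that contributes zero. These data do not depend on $h$.

For a given $h$, abbreviate $\omega=\omega_{h,\bar p}(x,\cdot)$ and put
$$\hat\rho=\frac1m\sum_i\omega(y_i)\mathbf 1\{y_i\in Y\},\qquad \hat r=\frac1m\sum_i\mathbf 1\{v_i\in h(x)\},\qquad \widehat F_m=f(\hat\rho,\hat r),$$
where $f(a,b)=2ab/(a+b)$ and $f(0,0)=0$.

If $h(x)\cap Y=\emptyset$, both the estimate and the true score are zero. Otherwise let $\rho$ and $r$ be the precision and recall of $h(x)$, so that the true score is $f(\rho,r)$. With $w=\mathbb E_v\,\omega(v)$, exchanging normalizations gives
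$$\sum_{y\in Y}u_{h(x)}(y)\,\omega(y)=\frac{|Y|}{|h(x)|}\,w=\frac\rho r\,w .$$
Since $Q\omega=u_{h(x)}(1-\gamma\omega)$, the estimate $\hat\rho$ has bias $-\gamma\rho w/r$ and variance at most $\rho w/(rm)$.

The ratio $\rho/r$ can be huge, but then the score is insensitive to precision:
$$|f(\hat\rho,r)-f(\rho,r)|=\frac{2r^2|\hat\rho-\rho|}{(\hat\rho+r)(\rho+r)}\le\frac{2r}{\rho+r}\,|\hat\rho-\rho| .$$
Using $4\rho r\le(\rho+r)^2$, $\gamma w\le1$ and $\gamma\le1/m$, we obtain
$$\mathbb E\big(f(\hat\rho,r)-f(\rho,r)\big)^2\le\frac wm+4\gamma^2w^2\le\frac{5w}m .$$
Also, $f$ is $2$-Lipschitz in its second argument, so $\mathbb E(\widehat F_m-f(\hat\rho,r))^2\le1/m$. Averaging over $(x,Y)$ and using $\mathbb E\,w\le4$ gives
$$\mathbb E\Big(\widehat F_m-\frac{2|h(x)\cap Y|}{|h(x)|+|Y|}\Big)^2\le\frac{42}m. \tag{13}$$

**Combining the batch sizes.** Let $X_0=\widehat F_1$. For $1\le j\le J$, let $X_j=\widehat F_{2^j}-\widehat F_{2^{j-1}}$, where both terms use the same pair $(x,Y)$ and the second uses half of the batch. By (13), $\mathbb E X_j^2\le252\cdot2^{-j}$ for all $j$.

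For each $j$, average $(J+1)2^{J-j}$ independent copies of $X_j$, and sum these averages over $j$. The sum has mean $\mathbb E\widehat F_{2^J}$. Its variance is at most $252\cdot2^{-J}$, and by (13) its squared bias for $F(h)$ is at most $42\cdot2^{-J}$. By the choice of $J$, it lies within $\varepsilon$ of $F(h)$ with probability at least $\frac34$. Computing it costs $O(J^22^J)$, and the same data serve every $h$.

Finally, take the median of $\lceil8L\rceil$ independent repetitions. By Hoeffding's inequality, it fails for a given $h$ with probability at most $e^{-L}=\delta/(2N)$. A union bound over $\mathcal H$ completes the proof. ∎
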